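\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title[Stability of Generic Nonlinear Systems and Curvature]
{Characterization of Stability for Generic Nonlinear Systems Based on the First Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Sun, Huang and Song obtained sufficient conditions for the stability of linear systems from the limit of the first curvature $\kappa(t)$ of trajectories. We give necessary and sufficient conditions for generic nonlinear systems. Let $f$ be a smooth vector field on $\R^n$, $n\geqslant2$, such that for almost every $x$ the vector $D^2f(x)[v,v]$ is not always parallel to $v$. For analytic $f$, this excludes only the fields $\langle c,x\rangle x+A_0x+b_0$. We prove that for almost every $(A,b)$, the system $\dot r=Ar+b+f(r)$ has the following properties:
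(i) a bounded nonconstant trajectory converges to an equilibrium if and only if $\kappa(t)$ has a limit in $(0,+\infty]$;
(ii) an asymptotically stable equilibrium exists if and only if the initial values of these trajectories form a set of positive measure;
(iii) under a growth condition at infinity, global asymptotic stability is characterized by the forward and backward limits of $\kappa(t)$.
The assumption on $f$ is necessary for (i). For polynomial systems, ``almost every'' can be replaced by explicit conditions on the leading part and on the equilibria.
\end{abstract}

\maketitle

\section{Introduction}

Stability concerns the place where a trajectory ends, while curvature concerns only the way in which it bends. A link between the two was found in \cite{W1} for linear systems $\dot r=Ar$ of dimension two and three. Wang, Sun, Huang and Song \cite{W2} extended it to all dimensions. They proved that the system is stable if the first curvature $\kappa(t)$ does not tend to $0$ for a set of initial values of positive measure, and asymptotically stable if $A$ is invertible and $\kappa(t)\to+\infty$ on such a set. Similar criteria based on torsion were given in \cite{W3}. The conditions of \cite{W2} are not necessary. For example, $\kappa(t)\to0$ along every nonconstant solution both for $A=\mathrm{diag}\{-1,-3\}$ and for $A=\mathrm{diag}\{1,3\}$.

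The nonlinear problem is raised at the end of \cite{W2}. For nonlinear systems, McCluskey \cite{McC} used upper bounds on curvature to exclude periodic orbits and to obtain sufficient conditions for global stability, and Ginoux, Rossetto and Chua \cite{GRC} used curvature to locate slow manifolds. We know of no earlier result in which the limit of the curvature characterizes the stability of nonlinear systems.

In this paper we obtain such a characterization. It turns out that nonlinearity removes the ambiguity present in the linear theory. We consider
\begin{align}\label{sys}
\dot r(t)=g(r(t)),\qquad r(t)\in\R^n,\quad n\geqslant2,
\end{align}
where $g$ is smooth, namely, of class $C^\infty$. A \emph{trajectory} is a nonconstant solution, defined on its maximal interval $(t_-,t_+)\ni0$. It is \emph{bounded} if it is bounded on $[0,t_+)$, and it \emph{escapes} if $\|r(t)\|\to+\infty$ as $t\to t_+$. Write
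\begin{align*}
\kappa_\pm=\lim_{t\to t_\pm}\kappa(t)\in[0,+\infty]
\end{align*}
when these limits exist. The notation $\kappa_+>0$ means that $\kappa_+$ exists and lies in $(0,+\infty]$. Let $E$ be the set of initial values of the bounded trajectories with $\kappa_+>0$. For unbounded trajectories we use the growth condition
\begin{align}\label{growth}
g(x)\neq0\ \text{ for large }\|x\|,\qquad \lim_{\|x\|\to+\infty}\frac{\|Dg(x)\|}{\|g(x)\|}=0.
\end{align}
It holds, for instance, if $g$ is a polynomial field whose leading homogeneous part has no nonzero real zero.

For a smooth vector field $f$, set
\begin{align*}
\Pi(f)=\left\{x\in\R^n \,\middle|\, v\wedge D^2f(x)[v,v]=0\ \text{ for all }v\in\R^n\right\}.
\end{align*}
We call $f$ \emph{essentially nonlinear} if $\Pi(f)$ has Lebesgue measure zero. We can now state the main theorem.

\begin{thm}\label{main}
Let $f$ be a smooth, essentially nonlinear vector field on $\R^n$. For Lebesgue almost every $(A,b)\in\R^{n\times n}\times\R^n$, system \eqref{sys} with $g(x)=Ax+b+f(x)$ has the following properties.

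$(1)$ A bounded trajectory converges to an equilibrium if and only if $\kappa_+>0$. For every other bounded trajectory, $\kappa_+$ does not exist.

$(2)$ The system has an asymptotically stable equilibrium if and only if $E$ has positive measure. Up to a set of measure zero, $E$ is the union of the domains of attraction of these equilibria.

$(3)$ If $g$ satisfies \eqref{growth}, then for every trajectory,
\begin{align*}
\kappa_+>0&\iff r(t)\text{ converges to an equilibrium},\\
\kappa_+=0&\iff r(t)\text{ escapes}.
\end{align*}

$(4)$ If $g$ satisfies \eqref{growth}, then the system has a globally asymptotically stable equilibrium if and only if $\kappa_-=0$ and $\kappa_+>0$ for every trajectory.
\end{thm}

The nonlinear term $f$ is fixed, and no initial value is excluded in (1) and (3). The next theorem shows that the assumption on $f$ is the right one, and that it is very weak.

\begin{thm}\label{sharp}
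$(1)$ Let $f$ be smooth and not essentially nonlinear. For all $(A,b)$ in a set of positive measure, the system $\dot r=Ar+b+f(r)$ has an asymptotically stable equilibrium such that $\kappa_+=0$ for every trajectory converging to it.

$(2)$ A real analytic vector field $f$ on $\R^n$ is essentially nonlinear if and only if it is not of the form $\langle c,x\rangle x+A_0x+b_0$.
\end{thm}

The exceptional null set in Theorem \ref{main} can be nonempty (see Example 2). For polynomial systems, however, we can give conditions to be checked on an individual system.

\begin{defn}\label{adm}
Let $p$ be an equilibrium of \eqref{sys}, and $J=Dg(p)$. We call $p$ \emph{nonresonant} if $J$ is invertible and, for each real eigenvalue $\lambda$ of $J$, the eigenvalue $\lambda$ is algebraically simple and no other eigenvalue has real part $\lambda$ or $2\lambda$. We call $p$ \emph{admissible} if, in addition, $\xi\wedge D^2g(p)[\xi,\xi]\neq0$ for every real eigenvector $\xi$ of $J$.
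\end{defn}

\begin{thm}\label{poly}
Let $g$ be a real polynomial vector field of degree $d\geqslant1$, whose homogeneous part $F$ of degree $d$ satisfies
\begin{align}\label{lead}
z\in\CC^n,\quad z\wedge F(z)=0,\quad z^\T F(z)=0\quad\Longrightarrow\quad z=0.
\end{align}

$(1)$ Whatever the terms of lower degree are, every trajectory with $\kappa_+>0$ converges to an equilibrium.

$(2)$ If all equilibria are admissible, then the conclusions of Theorem \ref{main}$(1)$ and $(4)$ hold. If they are also hyperbolic, then so does the conclusion of Theorem \ref{main}$(2)$.
\end{thm}

An admissible equilibrium may have nonzero purely imaginary eigenvalues. Thus Theorem \ref{poly} covers critical cases in which linearization gives no answer.

The main step in the proof of Theorem \ref{main} is to exclude arcs of constant curvature. Through $(A,b)$ we can prescribe only the first $n+1$ derivatives of a trajectory at a point, and this leaves a transversality count one equation short. We obtain the missing equation by a rescaling that removes the nonlinear term. In the limit, we use the observation of \cite{W2} that curvature tends to zero along exponentially growing solutions of a linear system. For Theorem \ref{poly}, such arcs are excluded by an argument at complex infinity.

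The rest of the paper proceeds as follows. Section \ref{S2} collects the tools. Section \ref{S3} computes the limit of the curvature at an equilibrium, and Section \ref{S4} treats arcs of constant curvature. The three theorems are proved in Section \ref{S5}. Section \ref{S6} contains examples, and Section \ref{S7} closing comments.

\section{Preliminaries}\label{S2}

We write $\|\cdot\|$ for the Euclidean or Hermitian norm and for the induced matrix norm. The symbol $u\wedge v$ stands for the vector of minors $u_iv_j-u_jv_i$ $(i<j)$. A null set is a set of measure zero. We use two standard facts. A smooth map between manifolds of equal dimension takes null sets to null sets. On a connected real analytic manifold, an analytic function either vanishes identically or has a null zero set.

\subsection{Nonlinear Systems and Stability}

The material of this subsection is standard; see \cite{Hartman,Perko}.

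\begin{defn}
An equilibrium $p$ of \eqref{sys} is \emph{stable} if, given $\varepsilon>0$, all solutions starting close enough to $p$ stay within distance $\varepsilon$ of $p$ for $t\geqslant0$. A stable equilibrium is \emph{asymptotically stable} if it attracts all nearby solutions, and \emph{globally asymptotically stable} if it attracts all solutions. An equilibrium is \emph{hyperbolic} if no eigenvalue of $Dg(p)$ has zero real part.
\end{defn}

The domain of attraction of an asymptotically stable equilibrium is open. If a hyperbolic equilibrium is not asymptotically stable, then the points attracted to it form a null set, by the stable manifold theorem.

\begin{prop}\label{omega}
Let $\omega(r)$ be the set of limit points of a trajectory $r(t)$ as $t\to t_+$. If $r(t)$ does not escape, then $t_+=+\infty$, the set $\omega(r)$ is nonempty, and it contains the whole solution through each of its points. If $\omega(r)$ has an isolated point $p$, then $r(t)\to p$.
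\end{prop}

For the last assertion, note that otherwise $r(t)$ crosses each small sphere about $p$ at arbitrarily large times.

\subsection{The First Curvature}

The first curvature \cite{Gluck} of a regular curve is $\kappa=\|\dot r\wedge\ddot r\|/\|\dot r\|^3$. Along a trajectory of \eqref{sys} we have $\kappa(t)=K(r(t))$, where
\begin{align}\label{K}
K(x)=\frac{\|g(x)\wedge Dg(x)g(x)\|}{\|g(x)\|^3}\leqslant\frac{\|Dg(x)\|}{\|g(x)\|}.
\end{align}
The function $K$ is continuous on $\{g\neq0\}$. Under \eqref{growth}, every escaping trajectory has $\kappa_+=0$. An \emph{arc} is the restriction of a trajectory to a nonempty open interval.

\subsection{Perturbed Linear Systems}

For a real matrix $J$ and $\beta\in\R$, let $X_\beta\subseteq\R^n$ be the spectral subspace of the eigenvalues with real part $\beta$. For $w\neq0$, the quantity $t^{-1}\log\|\e^{tJ}w\|$ tends to the largest $\beta$ for which $w$ has a nonzero component in $X_\beta$. The following extension goes back to Perron.

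\begin{prop}[{\cite[Chapter IV]{Coppel}, \cite[Chapter X]{Hartman}}]\label{perron}
Let $r(t)$ be a nonzero solution of $\dot r=(J+B(t))r$ on $[0,+\infty)$, where $B(t)$ is continuous and tends to $0$. Then there is an $\alpha$ with $X_\alpha\neq\{0\}$ such that
\begin{align*}
t^{-1}\log\|r(t)\|\to\alpha,\qquad \mathrm{dist}(r(t),X_\alpha)=o(\|r(t)\|).
\end{align*}
\end{prop}

\begin{lem}\label{voc}
Suppose that $X_\gamma=\{0\}$ and $\dot y=Jy+h(t)$ on $[0,+\infty)$, where $h$ is continuous and $h(t)=O(\e^{\gamma t})$. Then $y(t)=\e^{tJ}w+O(\e^{\gamma t})$ for some $w\in\bigoplus_{\beta>\gamma}X_\beta$.
\end{lem}

\begin{proof}
Let $\pi_+$ and $\pi_-$ be the spectral projections for $\beta>\gamma$ and $\beta<\gamma$. Take $w=\pi_+y(0)+\int_0^\infty\e^{-sJ}\pi_+h(s)\,ds$. Then
\begin{align*}
y(t)-\e^{tJ}w=\e^{tJ}\pi_-y(0)+\int_0^t\e^{(t-s)J}\pi_-h(s)\,ds-\int_t^\infty\e^{(t-s)J}\pi_+h(s)\,ds,
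\end{align*}
and each term on the right is $O(\e^{\gamma t})$.
\end{proof}

\section{Curvature Near an Equilibrium}\label{S3}

\subsection{The Limit of the Curvature}

Let $p$ be a nonresonant equilibrium, and $J=Dg(p)$. For a real eigenvalue $\lambda$ with unit eigenvector $\xi$, set
\begin{align}\label{clambda}
c_\lambda=\left\|\xi\wedge(2\lambda I-J)^{-1}D^2g(p)[\xi,\xi]\right\|.
\end{align}
The matrix $2\lambda I-J$ is invertible and preserves the line $\R\xi$. Hence $p$ is admissible if and only if all $c_\lambda$ are positive.

\begin{prop}\label{local}
If a trajectory converges to a nonresonant equilibrium $p$, then $\kappa_+$ exists. Either $\kappa_+=+\infty$, or $\kappa_+=c_\lambda$ for a negative eigenvalue $\lambda$. The second alternative holds if all eigenvalues are real and, for each negative eigenvalue $\lambda$, the interval $(2\lambda,\lambda)$ contains no eigenvalue.
\end{prop}

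\begin{proof}
Assume $p=0$. Proposition \ref{perron} applies with $B(t)=\int_0^1Dg(sr(t))\,ds-J$, and gives an exponent $\alpha\leqslant0$.

(1) Suppose that $\alpha$ is not an eigenvalue. Then $X_\alpha$ contains no real eigenvector, and $J$ is invertible on it. Hence $\|Jx\wedge J^2x\|\geqslant C\|x\|^2$ on $X_\alpha$, with $C>0$. We have $\dot r=Jr+o(\|r\|)$, $\ddot r=J^2r+o(\|r\|)$ and $\mathrm{dist}(r,X_\alpha)=o(\|r\|)$. Therefore $\kappa(t)\|r(t)\|$ is bounded away from $0$ for large $t$, and $\kappa_+=+\infty$.

(2) Suppose that $\alpha=\lambda$ is an eigenvalue. Then $\lambda<0$ and $X_\lambda=\R\xi$. Choose $\varepsilon\in(0,|\lambda|)$ such that no eigenvalue has real part in $[\lambda-\varepsilon,\lambda)\cup[2\lambda-\varepsilon,2\lambda]$, and put $\gamma=2\lambda-\varepsilon$.

The function $h=g(r)-Jr$ is $O(\|r\|^2)$, hence $O(\e^{(\lambda-\varepsilon)t})$. Since $r$ has exponent $\lambda$, Lemma \ref{voc} gives
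\begin{align*}
r=s\xi+O(\e^{(\lambda-\varepsilon)t}),\qquad \dot r=Jr+h=\lambda s\xi+O(\e^{(\lambda-\varepsilon)t}),
\end{align*}
where $s=s_0\e^{\lambda t}$ and $s_0\neq0$. Put $q=\frac12D^2g(0)[\xi,\xi]$ and $u=(2\lambda I-J)^{-1}q$. By Taylor's formula,
\begin{align*}
h=s^2q+O(\e^{\gamma t}),\qquad \dot h=(Dg(r)-J)\dot r=2\lambda s^2q+O(\e^{\gamma t}).
\end{align*}
Thus $y=r-s\xi-s^2u$ satisfies $\dot y=Jy+O(\e^{\gamma t})$ and $y=O(\e^{(\lambda-\varepsilon)t})$. A second application of Lemma \ref{voc} yields
\begin{align*}
r=s\xi+s^2u+\e^{tJ}w+O(\e^{\gamma t}),\qquad w\in W=\bigoplus_{2\lambda<\beta<\lambda}X_\beta.
\end{align*}
Substitute this into $\ddot r-\lambda\dot r=(J-\lambda I)(Jr+h)+\dot h$, and use $Ju+q=2\lambda u$. We obtain
\begin{align}\label{normal}
\ddot r-\lambda\dot r=J(J-\lambda I)\e^{tJ}w+2\lambda^2s^2u+O(\e^{\gamma t}).
\end{align}
The unit tangent $\dot r/\|\dot r\|$ tends to $\pm\xi$, we have $\|\dot r\|^2\sim\lambda^2s^2$, and
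\begin{align*}
\kappa=\frac1{\|\dot r\|^2}\left\|\frac{\dot r}{\|\dot r\|}\wedge(\ddot r-\lambda\dot r)\right\|.
\end{align*}

If $w=0$, then \eqref{normal} gives $\kappa_+=2\|\xi\wedge u\|=c_\lambda$. If $w\neq0$, then $\|\e^{tJ}w\|/s^2\to+\infty$. The linear map $x\mapsto\xi\wedge J(J-\lambda I)x$ is injective on $W$, so $\kappa_+=+\infty$.

Under the last assumption of the proposition, case (1) does not occur and $W=\{0\}$.
\end{proof}

\subsection{Admissibility for Almost Every Affine Part}

The next lemma is a standard argument of prevalence type (cf.\ \cite{HSY}).

\begin{lem}\label{geneq}
Let $f$ be smooth and essentially nonlinear. For almost every $(A,b)$, all equilibria of $\dot r=Ar+b+f(r)$ are hyperbolic and admissible.
\end{lem}

\begin{proof}
The point $p$ is an equilibrium with Jacobian matrix $J$ exactly when $(A,b)=\Theta(p,J)$, where
\begin{align}\label{Theta}
\Theta(p,J)=\bigl(J-Df(p),\ -f(p)-(J-Df(p))p\bigr).
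\end{align}
This is a smooth map between spaces of dimension $n^2+n$. So it suffices to show that the bad pairs $(p,J)$ form a null set.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $J$. Multiply the sums $\sum_i m_i\lambda_i$ over all nonzero integer vectors $m$ with $|m_i|\leqslant4$. The product is symmetric in the eigenvalues, so it is a nonzero polynomial in $J$. Outside its zero set, the equilibrium is hyperbolic and nonresonant.

Next fix $p\notin\Pi(f)$. The directions $\xi$ with $\xi\wedge D^2f(p)[\xi,\xi]=0$ form a proper algebraic subset of real projective space, of dimension at most $n-2$. The matrices with a given eigendirection form a space of dimension $n^2-n+1$. Hence the matrices with such an eigendirection form a semialgebraic set of dimension at most $n^2-1$. Since $\Pi(f)$ is null, Fubini's theorem finishes the proof.
\end{proof}

\section{Arcs of Constant Curvature}\label{S4}

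\subsection{Smooth Systems}

\begin{prop}\label{noarc}
Let $f$ be any smooth vector field on $\R^n$. For almost every $(A,b)$, the system $\dot r=Ar+b+f(r)$ has no arc of constant positive curvature. If $f$ is essentially nonlinear, then for almost every $(A,b)$ it has no arc of zero curvature either.
\end{prop}

We first fix notation. Let $v_j\in\R^n$ be a variable standing for $r^{(j)}$, with $v_1\neq0$. Put
\begin{align*}
\nu=v_2-\frac{\langle v_1,v_2\rangle}{\|v_1\|^2}v_1,\qquad
\Phi_0=\frac{\|\nu\|^2}{\|v_1\|^4},\qquad
\Phi_{j+1}=\sum_i\langle\nabla_{v_i}\Phi_j,v_{i+1}\rangle.
\end{align*}
Along a regular curve, $\Phi_j$ is the $j$th derivative of $\kappa^2(t)$. It is a rational function of $v_1,\dots,v_{j+2}$, regular for $v_1\neq0$ and homogeneous of degree $-2$. Since $\nabla_{v_2}\Phi_0=2\nu/\|v_1\|^4$, induction gives
\begin{align}\label{Phi}
\Phi_j=\frac{2\langle\nu,v_{j+2}\rangle}{\|v_1\|^4}+\Psi_j(v_1,\dots,v_{j+1})\qquad(j\geqslant1)
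\end{align}
for certain rational functions $\Psi_j$.

Let a trajectory pass through $x$, and put $J=A+Df(x)$. By the chain rule, its derivatives at $x$ satisfy
\begin{align}\label{chain}
v_{j+1}=Jv_j+P_j(x;v_1,\dots,v_{j-1})\qquad(j\geqslant1).
\end{align}
Here $P_1=0$ and $P_2=D^2f(x)[v_1,v_1]$. In general, $P_j$ is smooth in $x$, does not depend on $(A,b)$, and is a polynomial in the $v_i$ without constant or linear terms.

For $1\leqslant k\leqslant n$, let $U_k$ be the set of all $(v,a)=(v_1,\dots,v_k,a_1,\dots,a_k)\in(\R^n)^k\times\R^k$ such that $v_1,\dots,v_k$ are linearly independent. On $U_k$ we \emph{define}
\begin{align}\label{vk1}
v_{k+1}=\sum_{j=1}^ka_jv_j.
\end{align}
For $k\geqslant2$, set
\begin{align*}
M_k&=\{(v,a)\in U_k\mid\Phi_1=\dots=\Phi_{k-1}=0\},\\
G_x(v,a)&=\Phi_k\Bigl(v_1,\dots,v_{k+1},\ \sum_{j=1}^ka_j(v_{j+1}-P_j)+P_{k+1}\Bigr).
\end{align*}
The set $M_k$ does not depend on $f$ or $x$. For fixed $x$, the function $G_x$ is analytic on $U_k$.

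\begin{lem}\label{key}
For $2\leqslant k\leqslant n$, the set $M_k$ is an analytic manifold of dimension $nk+1$. For every $x\in\R^n$, the zero set of $G_x$ in $M_k$ is null.
\end{lem}

\begin{proof}
Differentiate $\Phi_1,\dots,\Phi_{k-1}$ with respect to $v_3,\dots,v_k$, each in the direction $\nu$, and with respect to $a_2$. By \eqref{Phi}, the resulting square matrix is triangular, and its diagonal entries are $2\Phi_0>0$. So the $k-1$ differentials are independent, which proves the first assertion.

Let $C$ be a connected component of $M_k$. It is invariant under two operations:

(A) replacing $(v,a)$ by $(\varepsilon v,a)$ with $\varepsilon>0$, by homogeneity;

(B) changing $a_1$ arbitrarily, by \eqref{Phi} and $\langle\nu,v_1\rangle=0$.

\noindent It suffices to show that $G_x$ does not vanish identically on $C$. Suppose that it does. We have $P_j(x;\varepsilon v)=O(\varepsilon^2)$, so (A) implies that
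\begin{align*}
H(v,a):=\Phi_k\Bigl(v_1,\dots,v_{k+1},\sum_{j=1}^ka_jv_{j+1}\Bigr)=\lim_{\varepsilon\to0^+}\varepsilon^2G_x(\varepsilon v,a)=0\quad\text{on }C.
\end{align*}

Consider the vector field $Y$ on $U_k$ given by $\dot v_j=v_{j+1}$ $(1\leqslant j\leqslant k)$ and $\dot a=0$. Then
\begin{align*}
Y\Phi_j=\Phi_{j+1}\quad(0\leqslant j\leqslant k-2),\qquad Y\Phi_{k-1}=H.
\end{align*}
All these functions vanish on $C$. Hence $Y$ is tangent to $C$, and $\Phi_0$ is constant along its integral curves in $C$.

By (B), we can choose $(v,a)\in C$ with $a_1+\dots+a_k=1$. Let $L$ be the linear operator on the span of $v_1,\dots,v_k$ with $Lv_j=v_{j+1}$ for $1\leqslant j\leqslant k$. The integral curve of $Y$ through $(v,a)$ is $v_j(t)=\e^{tL}v_j$. Put $w(t)=\e^{tL}v_1$. Then $\Phi_0(w(t),Lw(t))$ equals a positive constant for small $|t|$, and hence for all $t$ by analyticity.

On the other hand, the linear form $\ell$ with $\ell(v_1)=\dots=\ell(v_k)=1$ satisfies $\ell\circ L=\ell$, because $\sum a_j=1$. Thus $\ell(w(t))=\e^t$, and
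\begin{align*}
\Phi_0(w(t),Lw(t))\leqslant\frac{\|L\|^2}{\|w(t)\|^2}\to0\qquad(t\to+\infty).
\end{align*}
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{noarc}]
Choose a countable dense set $R\subseteq\R$, and let $\Sigma$ range over the hyperplanes $\{x_i=\rho\}$ with $1\leqslant i\leqslant n$ and $\rho\in R$. If $\Pi(f)$ is null, we use Fubini's theorem to choose $R$ so that $\Pi(f)\cap\Sigma$ is null in each $\Sigma$.

(1) \emph{Positive curvature.} For $2\leqslant k\leqslant n$, let $\mathcal M_{k,\Sigma}$ consist of all $(x,v,a,J)$ with $x\in\Sigma$, $(v,a)\in M_k$ and
\begin{align*}
Jv_j=v_{j+1}-P_j(x;v_1,\dots,v_{j-1})\qquad(1\leqslant j\leqslant k).
\end{align*}
These equations prescribe $J$ on $k$ independent vectors. So $\mathcal M_{k,\Sigma}$ is a smooth affine bundle over $\Sigma\times M_k$, of total dimension
\begin{align*}
(n-1)+(nk+1)+n(n-k)=n^2+n.
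\end{align*}
By Lemma \ref{key} and Fubini's theorem, its closed subset $\{G_x(v,a)=0\}$ is null. Hence so is the image $Z_{k,\Sigma}$ of this subset under the smooth map
\begin{align*}
(x,v,a,J)\mapsto(A,b),\qquad A=J-Df(x),\quad b=v_1-Ax-f(x).
\end{align*}

Now suppose that the system with parameters $(A,b)$ has an arc of constant positive curvature. Let $k$ be the largest integer such that $\dot r,\dots,r^{(k)}$ are independent at some point of the arc. Then $2\leqslant k\leqslant n$. On a smaller arc these vectors are independent, and $r^{(k+1)}$ lies in their span. The smaller arc meets some $\Sigma$, at a point $x$.

At this point, put $v_j=r^{(j)}$ and $J=A+Df(x)$, and define $a$ by \eqref{vk1}. All derivatives of $\kappa^2$ vanish, so $(x,v,a,J)\in\mathcal M_{k,\Sigma}$. Moreover, \eqref{chain} gives
\begin{align*}
r^{(k+2)}=Jv_{k+1}+P_{k+1}=\sum_{j=1}^ka_j(v_{j+1}-P_j)+P_{k+1}.
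\end{align*}
Thus $G_x(v,a)$ is the $k$th derivative of $\kappa^2$, which is zero. So $(A,b)$ lies in one of the countably many null sets $Z_{k,\Sigma}$.

(2) \emph{Zero curvature.} Such an arc is a straight segment, so $v_2=Jv_1=a_1v_1$ for some $a_1$. The vector $r^{(3)}=a_1^2v_1+D^2f(x)[v_1,v_1]$ is also parallel to $v_1$. We repeat the argument of (1) with
\begin{align*}
k=1,\qquad M_1=U_1,\qquad G_x(v,a)=\|v_1\wedge D^2f(x)[v_1,v_1]\|^2.
\end{align*}
Here $\dim M_1=n+1$. The zero set of $G_x$ is null whenever $x\notin\Pi(f)$, which holds for almost every $x\in\Sigma$. Hence the sets $Z_{1,\Sigma}$ are null, and they contain all parameters with an arc of zero curvature.
\end{proof}

\subsection{Polynomial Systems}

We need the fact that a projective variety invariant under a foliation by curves of complex projective space contains a singular point of the foliation. This is known in foliation theory (cf.\ \cite{CP,Soares}). For completeness we prove the form that we use, by the vanishing argument of Bott \cite{Bott}.

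\begin{lem}\label{bott}
Let $F$ be a homogeneous polynomial vector field of degree $d$ on $\CC^n$. Let $\Gamma$ be an algebraic cone of positive dimension which is invariant under the local flow of $F$. Then $z\wedge F(z)=0$ for some $z\in\Gamma\setminus\{0\}$.
\end{lem}

\begin{proof}
Let $V\subseteq\CC\mathbb P^{n-1}$ be an irreducible component of the projectivization of $\Gamma$, and $m=\dim V$. The field $F$ is tangent to $\Gamma$ at its smooth points, which settles the case $m=0$.

Suppose that $m\geqslant1$ and that $V$ lies in the open set $\Omega=\{[z]\mid z\wedge F(z)\neq0\}$. Over $\Omega$, define
\begin{align*}
\psi=\frac{\bar z^\T F(z)}{\|z\|^2},\qquad N=F(z)-\psi z\neq0,\qquad \sigma=\psi\,\frac{\bar N^\T dz}{\|N\|^2}.
\end{align*}
Under $z\mapsto\tau z$, the function $\psi$ is multiplied by $\tau^{d-1}$ and $N$ by $\tau^d$, so $\sigma$ is unchanged. Also $\bar N^\T z=0$. Hence $\sigma$ descends to a smooth $(1,0)$-form on $\Omega$.

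The form $\theta=\partial\log\|z\|^2-\sigma$ satisfies $\theta(F)=\psi-\psi=0$. Since $F$ is holomorphic, its contraction with $\bar\partial\theta$ is $-\bar\partial(\theta(F))=0$. We have $\bar\partial\theta=\eta-\bar\partial\sigma$, where $\eta=\bar\partial\partial\log\|z\|^2$ is a nonzero constant multiple of the Fubini--Study form. At a general point of $V$, the field $F$ projects to a nonzero tangent vector. Therefore the top-degree form $(\eta-\bar\partial\sigma)^m$ vanishes on the smooth part of $V$.

Finally, $\eta^m-(\eta-\bar\partial\sigma)^m=\bar\partial\chi$ for a smooth $(m,m-1)$-form $\chi$ on $\Omega$, and $\partial\chi$ vanishes on $V$ for reasons of type. Stokes' theorem for analytic varieties \cite[Chapter 0]{GH} gives $\int_V\eta^m=\int_Vd\chi=0$. This is impossible, since $V$ has positive volume.
\end{proof}

\begin{prop}\label{polyarc}
A polynomial system satisfying \eqref{lead} has no arc of constant positive curvature.
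\end{prop}

\begin{proof}
Suppose that an arc has constant curvature $c>0$. Let $\mathcal I\subseteq\CC[z]$ be the ideal of polynomials vanishing on it. Let $\mathcal I_\infty$ be the homogeneous ideal spanned by the leading homogeneous parts of the elements of $\mathcal I$, and let $\Gamma$ be its zero set. The arc is an infinite set, so $\CC[z]/\mathcal I$ is infinite-dimensional. The same holds for its associated graded algebra $\CC[z]/\mathcal I_\infty$. Hence $\dim\Gamma>0$.

If $Q\in\mathcal I$ has leading part $Q_m$, of degree $m$, then $\sum g_i\partial_iQ\in\mathcal I$. This polynomial has degree at most $m+d-1$, and its part of that degree is $\sum F_i\partial_iQ_m$. So the derivation $\sum F_i\partial_i$ preserves $\mathcal I_\infty$, and $\Gamma$ is invariant under the local flow of $F$.

Put $h=Dg\,g$. By \eqref{K},
\begin{align*}
\sum_{i<j}(g_ih_j-g_jh_i)^2-c^2(g^\T g)^3\in\mathcal I.
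\end{align*}
The sum has degree at most $6d-2$, and $F^\T F\not\equiv0$ because $F$ is real. So the leading part is $-c^2(F^\T F)^3$, and $F^\T F=0$ on $\Gamma$. By Lemma \ref{bott}, $F(z)=\mu z$ for some $\mu\in\CC$ and $z\in\Gamma\setminus\{0\}$. Then $\mu^2z^\T z=0$, so $z^\T F(z)=\mu z^\T z=0$. This contradicts \eqref{lead}.
\end{proof}

\begin{rem}\label{cubic}
Condition \eqref{lead} holds for $F(z)=-(z_1^3,\dots,z_n^3)^\T$. Indeed, let $F(z)=\mu z$, where $z$ has $k\geqslant1$ nonzero coordinates. Each of them satisfies $z_i^2=-\mu$, so $z^\T F(z)=-k\mu^2\neq0$. Thus Theorem \ref{poly}(1) applies to every system $\dot r_i=-r_i^3+q_i(r)$ with polynomials $q_i$ of degree at most two.
\end{rem}

\section{General Case}\label{S5}

We now combine Sections \ref{S3} and \ref{S4}. Both Theorem \ref{main} and Theorem \ref{poly} rest on the following statement.

\begin{thm}\label{crit}
Suppose that all equilibria of \eqref{sys} are admissible, and that there is no arc of constant positive curvature. Then the conclusions of Theorem \ref{main}$(1)$ and $(4)$ hold. Under \eqref{growth}, the first equivalence of Theorem \ref{main}$(3)$ holds. If the equilibria are also hyperbolic, then the conclusion of Theorem \ref{main}$(2)$ holds.
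\end{thm}

\subsection{Proof of Theorem \ref{crit}}

\begin{lem}\label{limit}
Suppose that the equilibria of \eqref{sys} are isolated. Let $r(t)$ be a trajectory which neither escapes nor converges to an equilibrium. If $\kappa_+$ exists, then it is finite, and $\omega(r)$ contains a trajectory of constant curvature $\kappa_+$.
\end{lem}

\begin{proof}
By Proposition \ref{omega}, the set $\omega(r)$ is nonempty and cannot consist of equilibria alone. So it contains a trajectory. The function $K$ is continuous at each point $x$ of this trajectory, and hence $K(x)=\kappa_+$.
\end{proof}

Under the assumptions of Theorem \ref{crit}, the Jacobian matrix is invertible at each equilibrium, so the equilibria are isolated. The assumptions are unchanged when $g$ is replaced by $-g$.

(1) \emph{Convergence.} If a trajectory converges to an equilibrium, then $\kappa_+>0$ by Proposition \ref{local}. Conversely, a trajectory with $\kappa_+>0$ which does not escape converges to an equilibrium, by Lemma \ref{limit}. Under \eqref{growth}, no trajectory with $\kappa_+>0$ escapes.

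It remains to show that a bounded trajectory cannot have $\kappa_+=0$. Such a trajectory would not converge to an equilibrium. By Lemma \ref{limit}, its limit set would contain a bounded trajectory of zero curvature. The latter moves monotonically along a line, so it converges to an equilibrium with limiting curvature $0$. This contradicts Proposition \ref{local}.

(2) \emph{Asymptotic stability.} By (1), $E$ consists of the nonequilibrium points which are attracted to an equilibrium. There are at most countably many equilibria. If they are hyperbolic, each one that is not asymptotically stable attracts a null set, and each of the others attracts a nonempty open set. This gives the conclusion of Theorem \ref{main}(2).

(3) \emph{Global asymptotic stability.} Assume \eqref{growth}, and let $p$ be globally asymptotically stable. By (1), every trajectory has $\kappa_+>0$. Suppose that a trajectory does not escape in backward time. Then $r(-t_j)\to y$ for some point $y$ and some $t_j\to+\infty$. The solution through $y$ enters any given open neighborhood of $p$ at some time $T$. Hence $r(T-t_j)$ lies in that neighborhood for large $j$. By stability, $r(0)$ is arbitrarily close to $p$, which is absurd. So every trajectory escapes in backward time, and $\kappa_-=0$.

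Conversely, suppose that $\kappa_-=0$ and $\kappa_+>0$ for every trajectory. By (1), every solution converges to an equilibrium. By (1) applied to $-g$, no trajectory is bounded in backward time.

Suppose that some equilibrium $p$ is unstable. Then there are a closed ball $B$ centered at $p$, containing no other equilibrium, and points $x_j\to p$ whose solutions first reach $\partial B$ at points $y_j$ and times $t_j$. By continuous dependence, $t_j\to+\infty$. The trajectory through a limit point of $(y_j)$ therefore stays in $B$ for all $t\leqslant0$, a contradiction.

So every equilibrium is stable. Since the equilibria are isolated and all solutions converge, every equilibrium is asymptotically stable. Their domains of attraction are disjoint open sets covering $\R^n$, so there is exactly one. This proves Theorem \ref{crit}. \qed

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{geneq} and Proposition \ref{noarc}, for almost every $(A,b)$ all equilibria are hyperbolic and admissible, and no arc has constant curvature. Theorem \ref{crit} gives everything except the second equivalence in (3). Under \eqref{growth}, an escaping trajectory has $\kappa_+=0$ by \eqref{K}. Conversely, a trajectory with $\kappa_+=0$ does not converge to an equilibrium. Since there is no arc of zero curvature, it escapes, by Lemma \ref{limit}. \qed

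\medskip
The criterion tolerates small errors in the curvature, in the following sense.

\begin{prop}\label{gap}
Let $f$ be smooth and essentially nonlinear. For almost every $(A,b)$ and every compact set $S\subseteq\R^n$, there is a $\delta>0$ with the following property. A trajectory of $\dot r=Ar+b+f(r)$ which stays in $S$ for $t\geqslant0$ converges to an equilibrium whenever
\begin{align*}
\limsup_{t\to+\infty}\arctan\kappa(t)-\liminf_{t\to+\infty}\arctan\kappa(t)<\delta.
\end{align*}
\end{prop}

\begin{proof}
Take $(A,b)$ as in the proof of Theorem \ref{main}. The set $S$ contains finitely many equilibria $p$. By hyperbolicity, they have disjoint open neighborhoods $O_p$ such that a solution which eventually stays in $O_p$ converges to $p$. Put $S'=S\setminus\bigcup_pO_p$.

The oscillation of $\arctan K$ along the trajectory through $x$ is a positive, lower semicontinuous function of $x\in S'$. So it has a lower bound $\delta>0$. A trajectory $r(t)$ in $S$ which does not converge has a limit point $x\in S'$. The trajectory through $x$ lies in $\omega(r)$, so all values of $K$ on it are limit values of $\kappa(t)$. The displayed difference is therefore at least $\delta$.
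\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

(1) Let $\mathcal O$ be the nonempty open set of matrices with real eigenvalues satisfying $\lambda_1<0$ and $\lambda_{i+1}<2\lambda_i$ for $1\leqslant i<n$. The map $\Theta$ of \eqref{Theta} is a local diffeomorphism where $J$ is invertible. Indeed, in the coordinates $(p,A)$ it is $(p,A)\mapsto(A,-f(p)-Ap)$, and the derivative of the second component in $p$ is $-J$. Hence $\Theta(\Pi(f)\times\mathcal O)$ has positive measure.

For $(p,J)\in\Pi(f)\times\mathcal O$, the equilibrium $p$ is asymptotically stable and nonresonant, and all $c_\lambda$ vanish. By the last assertion of Proposition \ref{local}, every trajectory converging to $p$ has $\kappa_+=0$.

(2) For $f=\langle c,x\rangle x+A_0x+b_0$ we have $D^2f[v,v]=2\langle c,v\rangle v$, so $\Pi(f)=\R^n$.

Conversely, let $f$ be analytic with $\Pi(f)$ of positive measure. Then $\Pi(f)=\R^n$. The quadratic forms $Q_i(v)=D^2f_i(x)[v,v]$ satisfy $v_iQ_j=v_jQ_i$, where subscripts now denote coordinates. By divisibility, $Q_i=2\langle c(x),v\rangle v_i$ for a vector $c(x)$. Thus, for $i\neq j$,
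\begin{align*}
\partial_j^2f_i=0,\qquad\partial_i\partial_jf_i=c_j,\qquad\partial_i^2f_i=2c_i.
\end{align*}
The first two equations give $\partial_jc_j=0$. The last two give $\partial_ic_j=2\partial_jc_i$, and exchanging $i$ and $j$ shows that $\partial_ic_j=0$. So $c$ is constant, and $f-\langle c,x\rangle x$ is affine. \qed

\subsection{Proof of Theorem \ref{poly}}

By \eqref{lead}, $F$ has no nonzero complex zero. Hence $\|g(z)\|\geqslant C\|z\|^d$ for large $z\in\CC^n$, with $C>0$. This gives \eqref{growth}. It also shows that the complex zeros of $g$ form a bounded algebraic set, which is therefore finite.

A trajectory with $\kappa_+>0$ does not escape, by \eqref{K}. So (1) follows from Lemma \ref{limit} and Proposition \ref{polyarc}. Part (2) follows from Theorem \ref{crit} and Proposition \ref{polyarc}. \qed

\section{Examples}\label{S6}

\subsection*{Example 1 (A node missed by the linear criterion)}

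Consider
\begin{align*}
\dot r_1=-r_1+r_2^2-r_1^3,\qquad\dot r_2=-3r_2+r_1^2-r_2^3.
\end{align*}
From $r_1r_2^2\leqslant\frac14r_1^2+r_2^4$ and $r_1^2r_2\leqslant\frac14r_2^2+r_1^4$ we get $\langle r,\dot r\rangle\leqslant-\frac34\|r\|^2$. So the origin is globally asymptotically stable. It is admissible, and \eqref{clambda} gives $c_{-1}=2$ and $c_{-3}=\frac25$. By Remark \ref{cubic}, Theorem \ref{poly} and Proposition \ref{local}, every trajectory satisfies
\begin{align*}
\kappa_-=0,\qquad\kappa_+\in\left\{2,\tfrac25\right\}.
\end{align*}
For the linearized system, every trajectory has $\kappa_+=0$, and the criterion of \cite{W2} gives no information.

\subsection*{Example 2 (A critical case)}

For $|\mu|<2\sqrt2$, consider
\begin{align*}
\dot r_1=\mu r_1-r_2-r_1^3,\qquad\dot r_2=r_1+\mu r_2-r_2^3.
\end{align*}
At a nonzero equilibrium we would have $r_1r_2\neq0$, and $w=r_2/r_1-r_1/r_2$ would be a real root of $w^2-\mu w+2$. So the origin is the only equilibrium. Its eigenvalues are $\mu\pm\sqrt{-1}$, so it is admissible, and Theorem \ref{poly} applies for all these $\mu$.

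For $\mu\leqslant0$, the function $\|r\|^2$ is a strict Lyapunov function, and every trajectory has $\kappa_-=0$ and $\kappa_+=+\infty$. This includes the value $\mu=0$, at which linearization is inconclusive. For $\mu>0$, all trajectories are bounded and the origin is repelling, so $\kappa_+$ exists for no trajectory.

Now take $\mu=1$, and replace the cubic part by $-\|r\|^2r$. Every trajectory then approaches the unit circle and has $\kappa_+=1$, although there is no stable equilibrium. Condition \eqref{lead} fails at $z=(1,\sqrt{-1})^\T$. Hence neither \eqref{lead} in Theorem \ref{poly} nor the exceptional null set in Theorem \ref{main} can be omitted.

\subsection*{Example 3 (The Lorenz nonlinearity)}

Let
\begin{align*}
f(x)=\begin{pmatrix}0\\-x_1x_3\\x_1x_2\end{pmatrix},\qquad
A_0=\begin{pmatrix}-10&10&0\\28&-1&0\\0&0&-8/3\end{pmatrix}.
\end{align*}
By Theorem \ref{sharp}(2), $f$ is essentially nonlinear. For $A$ near $A_0$ and any $b$, the derivative of $x_1^2+x_2^2+(x_3-38)^2$ along $Ax+b+f(x)$ is a quadratic polynomial with negative definite leading part. So all trajectories are bounded. For almost all of these $(A,b)$, the curvature has a limit exactly along the trajectories which converge to an equilibrium. No information about the attractor is needed.

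\section{Conclusion}\label{S7}

For every smooth, essentially nonlinear term and almost every affine part, the limit of the first curvature decides whether a bounded trajectory converges, and thereby whether an asymptotically stable equilibrium exists. Under the growth condition \eqref{growth}, it also decides escape and global asymptotic stability. Among analytic terms, the convergence criterion fails for a set of affine parts of positive measure only when the term has the form $\langle c,x\rangle x+A_0x+b_0$. This class includes the linear systems of \cite{W2}. For polynomial systems, Theorem \ref{poly} gives hypotheses that can be checked directly.

Theorem \ref{main} lets all entries of $(A,b)$ vary, which in control terms means affine feedback with $n$ independent inputs. We have not treated feedback with fewer inputs.

\end{document}
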